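# The limit of spatial regularity for logistic Gaussian random measure fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Spatial Logistic Gaussian Process (SLGP) attaches a random probability distribution to each point of a domain. Gautier and Ginsbourger showed that these distributions inherit Hölder continuity from the underlying Gaussian process. We determine how much more regularity can be gained by changing the distance between distributions, or by summarising them. For a centred isotropic Matérn process of smoothness $\nu$ and a $q$-dimensional response, a non-constant measurable statistic of the distribution with almost surely $C^\beta$ spatial paths exists if and only if $\beta<\nu+q/2$. For scalar responses, quantiles reach every exponent below this threshold. For continuous centred processes whose kernel is an isotropic Gaussian scale mixture, integrable over the response variable, we also give an explicit lower bound on mean increments that holds for every distance. For scalar responses, all Wasserstein distances attain it up to constants.

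**Keywords:** Logistic Gaussian process · Random measures · Spatial regularity · Lower bounds · Matérn kernels · Quantile fields

## 1 Introduction

### 1.1 Motivations and context

A field of probability distributions is usually read through summaries, such as a map of medians or of exceedance probabilities. Whoever chooses a prior on such fields also chooses how smooth these maps can be. We quantify this for the Spatial Logistic Gaussian Process (SLGP), a spatial version of the model of Leonard (1978) and Lenk (1988); see also Tokdar et al. (2010).

Given a Gaussian Process (GP) $Z$ on $D\times\mathcal T$, the SLGP and its random measure field are

$$Y_{\mathbf x,t}=\frac{e^{Z_{\mathbf x,t}}}{\int_{\mathcal T}e^{Z_{\mathbf x,u}}\,du},\qquad \Xi_{\mathbf x}(B)=\int_BY_{\mathbf x,t}\,dt .$$

Gautier and Ginsbourger (2021) ask how the spatial regularity of $\Xi$ should be measured, and how it depends on the kernel of $Z$. They assume

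$$\mathbb E\big[(Z_{\mathbf x,t}-Z_{\mathbf x',t'})^2\big]\le C\max\big(\|\mathbf x-\mathbf x'\|^{\alpha_1},\|t-t'\|^{\alpha_2}\big).\tag{1}$$

For $\beta<\alpha_1/2$, they obtain almost sure $\beta$-Hölder continuity of $\mathbf x\mapsto Y_{\mathbf x,\cdot}$ in sup norm. They also obtain mean power rates, with the same exponent for the Hellinger distance. Their implementation is built on Matérn kernels, and for smoothness $\nu$ these results reach the exponents below $\min(\nu,1)$.

The dissimilarities they consider compare densities point by point. A weaker distance, or a well-chosen summary, could average out part of the roughness. This raises two questions.

**Question 1:** What is the best mean power continuity rate that any distance between distributions can give?

**Question 2:** How smooth can the paths $\mathbf x\mapsto\Phi(\Xi_{\mathbf x})$ be, when $\Phi$ is an arbitrary measurable statistic?

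The regularity of $Z$ itself is well understood; see Da Costa et al. (2023) for Hölder classes and Lee and Zhang (2026) for exact moduli. Recent work on logistic GP density regression concerns computation and posterior contraction (Gautier, 2026; Kim et al., 2026; Paulin et al., 2026).

The closest antecedent to our answers is the *montée* of Matheron (1965): integrating an isotropic covariance along one coordinate makes it smoother, and raises the Matérn order by one half. This describes linear averages of $Z$. Hölder continuity of the masses of slices has also been studied for Gaussian multiplicative chaos (Falconer and Jin, 2019). These results concern particular averages. Since $\Xi_{\mathbf x}$ is infinite-dimensional, they leave open whether some nonlinear or irregular statistic cancels more of the roughness. We show that none does, and we know of no earlier result of this kind.

Let $q$ be the dimension of $\mathcal T$. A statistic $\Phi$ is *non-trivial* if $\Phi(\Xi_{\mathbf x})$ is not almost surely constant. Our main result answers Question 2, including at the critical exponent.

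**Theorem 3.3.** *Let $Z$ be a centred isotropic Matérn process of smoothness $\nu>0$, and let $\beta>0$. There is a non-trivial statistic $\Phi$ such that $(\Phi(\Xi_{\mathbf x}))_{\mathbf x\in D}$ has a version with almost surely $C^\beta$ paths if and only if $\beta<\nu+q/2$.*

For example, take the exponential kernel and a scalar response. The earlier theorem gives exponents below $1/2$. The quantile fields are in fact Hölder of every order below $1$, and no non-trivial statistic is almost surely Lipschitz.

Theorems 3.1 and 3.2 answer Question 1 for the Gaussian scale mixtures of Condition 1 below. For a Matérn kernel and $q=1$, the best rate at a small distance $h$ is $h^{\nu+1/2}$ if $\nu<1/2$, $h\sqrt{\log(1/h)}$ if $\nu=1/2$, and $h$ if $\nu>1/2$.

Section 2 introduces the kernels and a coupling of the slices $Z_{\mathbf x,\cdot}$. Section 3 contains the results on both modes of continuity, and Section 4 applies them to specific models. The longer proofs are in Appendix A.

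### 1.2 Notations and standing assumptions

The sets $D\subset\mathbb R^d$ and $\mathcal T\subset\mathbb R^q$ are compact and convex, with non-empty interiors. The process $Z$ is centred, defined on $\mathbb R^{d+q}$, and has continuous paths. We write $Z_{\mathbf x}=Z_{\mathbf x,\cdot}$ for its slices, $\lambda$ for Lebesgue measure, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. We set $\langle\tau\rangle=(1+\|\tau\|^2)^{1/2}$.

The space $\mathcal P(\mathcal T)$ of probability measures carries the weak topology. A *statistic* is a Borel map $\Phi:\mathcal P(\mathcal T)\to\mathbb R$. A *distance* is a Borel pseudo-metric on $\mathcal P(\mathcal T)$.

A function is $C^\beta$ if it has derivatives up to order $m=\lceil\beta\rceil-1$, and those of order $m$ are Hölder with exponent $\beta-m$. Thus $C^1$ means Lipschitz here, which only strengthens the negative results. We write $\Delta_v^r$ for the $r$-th forward difference with step $v$. The positive constants $c,C$ may change from line to line, and $\asymp$ means equality up to such constants.

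## 2 Isotropic logistic Gaussian random measure fields

### 2.1 The correlation integrated over the response

**Condition 1** (Gaussian scale mixtures). The kernel of $Z$ is $k(\mathbf y,\mathbf y')=\kappa(\|\mathbf y-\mathbf y'\|)$, where

$$\kappa(h)=\int_{(0,\infty)}e^{-a^2h^2/2}\,\mu(da)$$

for a finite non-zero measure $\mu$ with $\int a^{-q}\mu(da)<\infty$. We set $\sigma^2=\kappa(0)$.

Separate length-scales for the coordinates are covered by rescaling $D$ and $\mathcal T$. The condition holds for the Gaussian kernel and for the Matérn kernels $\kappa=\sigma^2\mathcal M_\nu$, where

$$\mathcal M_\nu(h)=\frac{2^{1-\nu}}{\Gamma(\nu)}h^\nu K_\nu(h)=c_\nu\int_0^\infty e^{-a^2h^2/2}\,a^{-2\nu-1}e^{-1/(2a^2)}\,da.\tag{2}$$

**Definition 2.1** (Integrated correlation). Under Condition 1, let

$$\varrho(h)=\frac{\int_{\mathbb R^q}\kappa\big(\sqrt{h^2+\|t\|^2}\big)\,dt}{\int_{\mathbb R^q}\kappa(\|t\|)\,dt}=\frac{\int e^{-a^2h^2/2}a^{-q}\mu(da)}{\int a^{-q}\mu(da)},\qquad \omega(h)=\arccos\varrho(h).$$

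This is Matheron's montée, normalised. We have $\omega^2\asymp1-\varrho$. In the Matérn case we always write

$$H=\nu+q/2 .$$

Equation (2) then gives $\varrho=\mathcal M_H$. Using $1-e^{-s}\asymp\min(1,s)$, it also gives, as $h\to0$,

$$\omega(h)\asymp\begin{cases}h^H& \text{if }H<1,\\ h\sqrt{\log(1/h)}&\text{if }H=1,\\ h&\text{if }H>1.\end{cases}\tag{3}$$

A Fourier transform in the response variable yields

$$\kappa\big(\sqrt{h^2+\|t\|^2}\big)=\int_{\mathbb R^q}\cos(\tau\cdot t)\,\rho_\tau(h)f(\tau)\,d\tau,$$

where $\rho_\tau(0)=1$ and

$$\rho_\tau(h)f(\tau)=(2\pi)^{-q/2}\int e^{-a^2h^2/2}\,e^{-\|\tau\|^2/(2a^2)}\,a^{-q}\mu(da).\tag{4}$$

So $f$ is the spectral density of one slice, and $\rho_\tau(h)$ is the correlation at frequency $\tau$ between two slices at distance $h$.

**Lemma 1.** *Under Condition 1, $0<\rho_\tau(h)\le\varrho(h)$. In the Matérn case, $\rho_\tau(h)=\varrho(h\langle\tau\rangle)$ and $f(\tau)=c\langle\tau\rangle^{-2H}$.*

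*Proof.* The first exponential in (4) is non-increasing in $a$ and the second is non-decreasing. Their covariance under the probability measure proportional to $a^{-q}\mu(da)$ is therefore non-positive, which is the inequality. In the Matérn case, substitute $a=\langle\tau\rangle a'$. ∎

### 2.2 Coupling slices frequency by frequency

Let $v_0(\tau),\dots,v_n(\tau)$ be unit vectors of a Euclidean space, measurable and even in $\tau$. The formula

$$\mathbb E[V^i_sV^j_t]=\int\cos\big(\tau\cdot(s-t)\big)\;v_i(\tau)\cdot v_j(\tau)\;f(\tau)\,d\tau\tag{5}$$

is a positive semi-definite kernel, so it defines jointly Gaussian centred processes $V^0,\dots,V^n$. Each has the law of a slice of $Z$, and we take it continuous.

An *angle function* is an even measurable map $\theta:\mathbb R^q\to[0,\pi/2]$. We denote by $P_\theta$ the law of $(V^0,V^1)$ on $C(\mathcal T)^2$ when $v_0\cdot v_1=\cos\theta$. Independent slices have law $P_{\pi/2}$. Two slices of $Z$ at distance $h$ have law $P_{\theta_h}$, where, by Lemma 1,

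$$\theta_h(\tau)=\arccos\rho_\tau(h)\ge\omega(h).\tag{6}$$

The next lemma adapts the chains of Gaussian rotations used by Kindler and O'Donnell (2012), an idea that goes back to Maurey and Pisier (see Pisier, 1986). Our angles depend on the frequency, so the chain is allowed to leave the plane.

**Lemma 2** (Chains of slices). *Let $\theta,\theta'$ be angle functions.*

1. *If $n\ge2$ is even and $\theta'\le n\theta$, there are $V^0,\dots,V^n$ such that each $(V^i,V^{i+1})$ has law $P_\theta$ and $(V^0,V^n)$ has law $P_{\theta'}$.*
2. *If $\theta+\theta'\le\pi/2$, there are $V^0,V^1,V^2$ such that $(V^0,V^1)$, $(V^1,V^2)$ and $(V^0,V^2)$ have laws $P_\theta$, $P_{\theta'}$ and $P_{\theta+\theta'}$.*

*Proof.* For the first part, let $w_i=(\cos(i\theta'/n),\sin(i\theta'/n),0)$ and $b=\cos\theta/\cos(\theta'/n)\in[0,1]$. Take $v_i=w_i$ for even $i$, and $v_i=bw_i+(0,0,\sqrt{1-b^2})$ for odd $i$. Then $v_i\cdot v_{i+1}=\cos\theta$ and $v_0\cdot v_n=\cos\theta'$. For the second part, take planar unit vectors with polar angles $0$, $\theta$ and $\theta+\theta'$. ∎

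## 3 Optimal continuity of logistic Gaussian random measure fields

### 3.1 Mean power continuity in an arbitrary distance

Let $\Xi^*$ be an independent copy of $\Xi_{\mathbf x}$. Its law does not depend on $\mathbf x$.

**Theorem 3.1** (Lower bound for every distance). *Assume Condition 1 and let $h=\|\mathbf x-\mathbf x'\|>0$. For every distance $\mathfrak D$ and every $\gamma\ge1$,*

$$\mathbb E\big[\mathfrak D(\Xi_{\mathbf x},\Xi_{\mathbf x'})^\gamma\big]\ \ge\ \Big(\frac{\omega(h)}\pi\Big)^\gamma\;\mathbb E\big[\mathfrak D(\Xi_{\mathbf x},\Xi^*)^\gamma\big].\tag{7}$$

*Moreover, $|\operatorname{Corr}(\Phi(\Xi_{\mathbf x}),\Phi'(\Xi_{\mathbf x'}))|\le\varrho(h)$ for all non-trivial square-integrable statistics $\Phi,\Phi'$.*

*Proof.* Let $n$ be the smallest even integer with $n\omega(h)\ge\pi/2$. Since $\omega(h)\le\pi/2$, we have $n\le\pi/\omega(h)$. By (6), Lemma 2 applies with $\theta=\theta_h$ and $\theta'=\pi/2$. After the logistic transformation, it joins two independent copies of $\Xi_{\mathbf x}$ in $n$ steps, each distributed as $(\Xi_{\mathbf x},\Xi_{\mathbf x'})$. The triangle and Minkowski inequalities give (7).

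By Lemma 1 and the Cauchy–Schwarz inequality in $L^2(f\,d\tau)$, linear combinations of values of $Z_{\mathbf x}$ and of $Z_{\mathbf x'}$ have correlation at most $\varrho(h)$ in absolute value. For two jointly Gaussian families, the maximal correlation between square-integrable functions equals that between linear combinations (Kolmogorov and Rozanov, 1960). ∎

*Remark.* Since $\omega(h)\ge ch$ for small $h$, inequality (7) excludes the exponent $\gamma\alpha_1-\delta$ displayed for total variation by Gautier and Ginsbourger (2021) when $\alpha_1>1$, for instance for the Gaussian kernel. Their Hellinger bound gives $\gamma\alpha_1/2-\delta$ for that distance.

To show that (7) is attained, we use the fact that exponentiation preserves Gaussian scale mixtures. Let $U=e^{Z-\sigma^2/2}$. Let $\mu^{(n)}$ be the image of $\mu^{\otimes n}$ under the Euclidean norm, and for $p\ge2$ set

$$\mu_p=\sum_{n\ge1}\frac{(p-1)^n}{n!}\mu^{(n)}.$$

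**Lemma 3.** *Assume Condition 1. Let $\Lambda$ be a compactly supported finite signed measure on $\mathbb R^{d+q}$ with total mass zero and Fourier transform $\widehat\Lambda$. Let $(\mathbf n_1,\mathbf n_2)$ be standard Gaussian in $\mathbb R^d\times\mathbb R^q$. For $p\ge2$,*

$$\Big\|\int U\,d\Lambda\Big\|_p^2\le\int\mathbb E\big|\widehat\Lambda(a\mathbf n_1,a\mathbf n_2)\big|^2\,\mu_p(da).$$

*Proof.* The Ornstein–Uhlenbeck operator with correlation $(p-1)^{-1/2}$ is a contraction from $L^2$ to $L^p$ (Nelson, 1973). It maps $\exp(\sqrt{p-1}\,Z_{\mathbf y}-(p-1)\sigma^2/2)$ to $U_{\mathbf y}$. Hence the left-hand side is at most $\iint(e^{(p-1)k}-1)\,d\Lambda\, d\Lambda$. Expanding the exponential gives $e^{(p-1)\kappa(h)}-1=\int e^{-a^2h^2/2}\mu_p(da)$, and the result follows. ∎

For $q=1$, let $F_{\mathbf x}$ and $Q_{\mathbf x}$ be the distribution and quantile functions of $\Xi_{\mathbf x}$. The Wasserstein distance $\mathcal W_s$ is the $L^s[0,1]$ distance between quantile functions. For any $q$, fix a sequence $(g_i)$ dense in the unit ball of $C(\mathcal T)$. The distance $\mathfrak D_w(\Xi,\Xi')=\sum_{i\ge1}2^{-i}|\int g_i\,d(\Xi-\Xi')|$ metrises weak convergence.

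**Theorem 3.2** (The lower bound is attained). *Assume Condition 1. Let $\mathfrak D=\mathfrak D_w$, or let $q=1$ and $\mathfrak D=\mathcal W_s$ with $1\le s\le\infty$. For every $\gamma>0$, uniformly in $\mathbf x,\mathbf x'\in D$,*

$$\mathbb E\big[\mathfrak D(\Xi_{\mathbf x},\Xi_{\mathbf x'})^\gamma\big]\asymp\omega(\|\mathbf x-\mathbf x'\|)^\gamma .$$

*Proof.* For bounded measurable $g$ supported in $\mathcal T$, let $G_{\mathbf x}(g)=\int g(t)U_{\mathbf x,t}\,dt$. Take $\Lambda=(\delta_{\mathbf x}-\delta_{\mathbf x'})\otimes g\,d\lambda$ and $h=\|\mathbf x-\mathbf x'\|$. The density of $a\mathbf n_2$ is at most $a^{-q}$, so Plancherel's identity gives

$$\mathbb E|\widehat\Lambda(a\mathbf n_1,a\mathbf n_2)|^2\le C\|g\|_{L^2}^2\,j(a),\qquad j(a)=(1-e^{-a^2h^2/2})\,a^{-q}.$$

If $a^2=\sum a_i^2$, then $j(a)\le\sum j(a_i)$, because $1-e^{-s}$ is subadditive and $a\ge a_i$. Hence $\int j\,d\mu^{(n)}\le n\sigma^{2(n-1)}\int j\,d\mu$. Since $\int j\,d\mu=C(1-\varrho(h))$, Lemma 3 yields

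$$\|G_{\mathbf x}(g)-G_{\mathbf x'}(g)\|_p\le C_p\,\|g\|_{L^2}\,\omega(h).\tag{8}$$

Next,

$$\Big|\int g\,d(\Xi_{\mathbf x}-\Xi_{\mathbf x'})\Big|\le\frac{|G_{\mathbf x}(g)-G_{\mathbf x'}(g)|+\sup|g|\;|G_{\mathbf x}(1_{\mathcal T})-G_{\mathbf x'}(1_{\mathcal T})|}{G_{\mathbf x}(1_{\mathcal T})}.\tag{9}$$

Both $1/G_{\mathbf x}(1_{\mathcal T})$ and $1/\min_{D\times\mathcal T}Y$ are at most $C\exp(2\max_{D\times\mathcal T}|Z|)$, which has all moments by Fernique's theorem. Hölder's inequality now gives the upper bound for $\mathfrak D_w$.

Let $q=1$ and, after a translation, $\mathcal T=[0,T]$. By (8), the process $t\mapsto G_{\mathbf x}(1_{[0,t]})-G_{\mathbf x'}(1_{[0,t]})$ has increments at most $C_p\,\omega(h)|t-t'|^{1/2}$ in $L^p$. For $p>2$, Kolmogorov's criterion bounds the $L^p$ norm of its maximal absolute value by $C_p\,\omega(h)$. Combine this with (9) and

$$|Q_{\mathbf x}(u)-Q_{\mathbf x'}(u')|\le\frac{\sup|F_{\mathbf x}-F_{\mathbf x'}|+|u-u'|}{\min_{D\times\mathcal T}Y}.\tag{10}$$

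This gives the upper bound for $\mathcal W_\infty$, hence for every $\mathcal W_s$.

The measure $\Xi_{\mathbf x}$ is not deterministic, since $Z_{\mathbf x,t}-Z_{\mathbf x,t'}$ has positive variance for $t\ne t'$. So Theorem 3.1 gives the lower bound for $\gamma\ge1$. For $\gamma<1$, use Hölder's inequality in the form $\mathbb E[\mathfrak D]^{2-\gamma}\le\mathbb E[\mathfrak D^\gamma]\,\mathbb E[\mathfrak D^2]^{1-\gamma}$. ∎

### 3.2 Almost sure regularity of an arbitrary statistic

Theorem 3.1 does not settle Question 2. A statistic could have Hölder paths with a non-integrable Hölder constant, and first differences do not detect exponents above one. The following result assumes neither moments nor continuity of $\Phi$.

**Theorem 3.3** (Exact threshold). *Let $Z$ be a centred isotropic Matérn process of smoothness $\nu>0$, and let $\beta>0$. There is a non-trivial statistic $\Phi$ such that $(\Phi(\Xi_{\mathbf x}))_{\mathbf x\in D}$ has a version with almost surely $C^\beta$ paths if and only if $\beta<\nu+q/2$.*

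The existence part is contained in the next proposition, proved in Appendix A.2.

**Proposition 3.4** (Probabilities and quantiles). *Let $Z$ be as in Theorem 3.3 and $H=\nu+q/2$.*

1. *Fix a Borel set $B\subset\mathcal T$ with $0<\lambda(B)<\lambda(\mathcal T)$. Almost surely, $\mathbf x\mapsto\Xi_{\mathbf x}(B)$ is $C^\beta$ on $D$ for all $\beta<H$, and is $C^H$ on no ball.*
2. *Let $q=1$. Almost surely, $(\mathbf x,u)\mapsto Q_{\mathbf x}(u)$ is $C^\beta$ on $D\times[0,1]$ for all $\beta<H$. For each fixed $u\in(0,1)$, almost surely, $\mathbf x\mapsto Q_{\mathbf x}(u)$ is $C^H$ on no ball.*

*Main elements for proving Theorem 3.3.* We show that a statistic with almost surely $C^H$ paths along a single segment is trivial. There are three cases, proved in full in Appendices A.3 to A.5.

- For $H<1$, we split off from $Z$ an independent scalar process of regularity $H$ on which the statistic depends. A second moment count of level crossings shows that large increments of this process force large increments of the statistic.
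- For $H=1$, the spatial derivative of the statistic at a point is shown to be a function of the slice at that point. Reflection symmetry makes it vanish.
- For $H>1$, we resample one slice given its neighbours, which changes the statistic very little. Lemma 2 compares this resampling with a small spatial displacement, and shows that the first derivative vanishes.

*Remark.* For a general statistic, regularity can only be expected to fail with positive probability. If $\lambda(B)/\lambda(\mathcal T)<c<1$, the field $\max(\Xi_{\mathbf x}(B)-c,0)$ vanishes on all of $D$ whenever $Z$ is uniformly small on $D\times\mathcal T$.

## 4 Applications in density field modelling

### 4.1 Some kernels and their thresholds

For a scalar response, the results compare as follows.

| Matérn order | Supremum of exponents from (1) | Best mean rate over all distances | Threshold over all statistics |
|---|---|---|---|
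| $\nu<1/2$ | $\nu$ | $h^{\nu+1/2}$ | $\nu+1/2$ |
| $1/2$ (exponential) | $1/2$ | $h\sqrt{\log(1/h)}$ | $1$ |
| $3/2$ | $1$ | $h$ | $2$ |
| $5/2$ | $1$ | $h$ | $3$ |

The exponents in (1) do not determine the last two columns. Let $d=q=1$ and $\nu<1$. The two kernels below satisfy (1) with $\alpha_1=\alpha_2=2\nu$, as does the isotropic Matérn kernel.

For the product kernel $\mathcal M_\nu(|x-x'|)\mathcal M_\nu(|t-t'|)$, two slices have law $P_\theta$ with the constant angle $\theta=\arccos\mathcal M_\nu(h)\asymp h^\nu$. The proof of Theorem 3.1 gives (7) with this angle in place of $\omega(h)$. So under (1) alone, no non-degenerate distance improves on the mean exponent $\alpha_1/2$.

At the other extreme, let $Z_{x,t}=R_{t-x}$, where $R$ has covariance $\mathcal M_\nu$. Take a smooth $g\neq0$ with integral zero, supported in the interior of $\mathcal T$. The non-trivial statistic

$$\int g(t)\log Y_{x,t}\,dt=\int g(t+x)R_t\,dt$$

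is infinitely differentiable in $x$.

### 4.2 Posterior draws

With fixed hyper-parameters and finitely many observations $(\mathbf x_i,t_i)$, the likelihood $\prod_iY_{\mathbf x_i,t_i}$ is positive and integrable. Prior and posterior therefore have the same null sets, so Theorem 3.3 and Proposition 3.4 also hold for posterior draws.

In their meteorological study, Gautier and Ginsbourger (2021) compute quantile curves from a finite-rank approximation of a Matérn $5/2$ model. In the exact model, posterior quantile fields have every order of regularity below $3$ in the index variables, and no non-trivial statistic almost surely reaches order $3$.

## 5 Conclusion and discussions

For isotropic Matérn SLGPs, summarising the distribution can gain $q/2$ orders of spatial regularity over the smoothness of the kernel, and no measurable summary gains more. Under Condition 1, the integrated correlation gives the best mean continuity rate over all distances. For scalar responses, quantiles and Wasserstein distances are already optimal.

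Theorem 3.3 is proved for Matérn kernels only. Section 4.1 shows that the answer for other stationary kernels depends on how spatial and response frequencies interact. A formula for the threshold in terms of a general spectral measure remains to be found.

## A Appendix: Details of the proofs in Section 3.2

Throughout this appendix, $Z$ is Matérn.

### A.1 Reduction to a segment and a perturbation lemma

Fix a segment in $D$ and parametrise its line by arc length $x$, so that the segment is $[0,\ell]$. The restriction of $Z$ to $\mathbb R\times\mathbb R^q$ has spectral density

$$c\,(1+\xi^2+\|\tau\|^2)^{-H-1/2}\ \ge\ c\,\langle\xi\rangle^{-2H-1}\langle\tau\rangle^{-2H-1}.\tag{11}$$

Its Cameron–Martin space is the Sobolev space of order $H+1/2$, with norm denoted by $\|\cdot\|_{\rm CM}$. For a single slice on $\mathcal T$, the restrictions of functions in $C_c^\infty(\mathbb R^q)$ form a dense subspace of the Cameron–Martin space. We refer to Janson (1997) for the standard Gaussian facts used below.

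Write $X_x=\Phi(\Xi_x)=\phi(Z_x)$, where $\phi$ is Borel on $C(\mathcal T)$. Let $r=\lfloor H\rfloor+1$. For a continuous function $z$ on $\mathbb R^{1+q}$, define

$$N(z)=\sup h^{-H}\,\big|\Delta^r_h[\phi(z_\cdot)](x)\big|,$$

where the supremum is over rational $x\ge0$ and $h>0$ with $x+rh\le\ell$. This is a Borel function. Write $N=N(Z)$. If $X$ has a continuous version on $[0,\ell]$, then for all fixed real $x\ge0$ and $h>0$ with $x+rh\le\ell$,

$$|\Delta_h^rX_x|\le Nh^H\quad\text{a.s.}\tag{12}$$

Moreover, $N<\infty$ almost surely on the event that this version is $C^H$.

**Lemma 4** (Vanishing directional derivatives). *Suppose that $X$ has a continuous version on $[0,\ell]$. For every smooth function $e$ on $\mathbb R^q$,*

$$1_{\{N<\infty\}}\,\frac{\phi(Z_0+\varepsilon e)-\phi(Z_0)}{\varepsilon}\longrightarrow0\quad\text{in probability as }\varepsilon\downarrow0 .$$

*Proof.* We may assume that $e$ has compact support. Fix $M\ge1$ and a smooth $\chi$ supported in $(-1,1)$ with $\chi(0)=1$. Set

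$$h=(\varepsilon/M)^{1/H},\qquad \psi_\varepsilon(x,t)=\varepsilon\,\chi(x/h)\,e(t).$$

Then $\psi_\varepsilon\to0$ uniformly. By (11), $\|\psi_\varepsilon\|_{\rm CM}^2\le C\varepsilon^2h^{-2H}=CM^2$ for small $\varepsilon$. The Cameron–Martin formula and the Cauchy–Schwarz inequality give, for every Borel set $A$,

$$P(Z+\psi_\varepsilon\in A)\le e^{CM^2/2}\,P(Z\in A)^{1/2}.\tag{13}$$

For a continuous functional $\Psi$, we have $\Psi(Z+\psi_\varepsilon)\to\Psi(Z)$. Every bounded Borel functional is a limit in probability of continuous ones. By (13), the convergence therefore holds in probability for all bounded Borel $\Psi$, in particular for $\Psi=\arctan N$.

By (13) again, inequality (12) also holds for $Z+\psi_\varepsilon$. Among the slices at $0,h,\dots,rh$, the shift changes only the first. Subtracting the two $r$-th differences gives

$$|\phi(Z_0+\varepsilon e)-\phi(Z_0)|\le\big(N(Z+\psi_\varepsilon)+N\big)\,\varepsilon/M\quad\text{a.s.}$$

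So for $\delta>0$,

$$\limsup_{\varepsilon\downarrow0}P\big(N<\infty,\ |\phi(Z_0+\varepsilon e)-\phi(Z_0)|>\delta\varepsilon\big)\le P(\delta M<2N+1<\infty).$$

Let $M\to\infty$. ∎

### A.2 Proof of Proposition 3.4

**Regularity below $H$.** We use the following higher-order form of Kolmogorov's criterion. Let $R$ be a continuous random field on a Euclidean space, and let $m>\beta$ be an integer. Suppose that for every $p\ge2$, locally uniformly in $\mathbf y$,

$$\|R(\mathbf y)\|_p\le C_p,\qquad \|\Delta_v^mR(\mathbf y)\|_p\le C_p\|v\|^\beta\quad(\|v\|\le1).\tag{14}$$

Then $R$ is almost surely $C^{\beta'}$ on every ball, for all $\beta'<\beta$. Indeed, for $s<\beta$, Fubini's theorem shows that its $B^s_{p,p}$ Besov norm on a ball is finite. The Besov embedding with large $p$ concludes (Triebel, 1983; DeVore and Sharpley, 1993).

Fix $\beta\in(q/2,H)$ and an integer $m>\max(\beta,1)$. By (2), $\int(1+a)^{2\beta-q}\mu(da)<\infty$. Since $1+(\sum a_i^2)^{1/2}\le\prod(1+a_i)$, it follows that

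$$\int(1+a)^{2\beta-q}\,\mu_p(da)<\infty\qquad(p\ge2).\tag{15}$$

First take $R(\mathbf x)=G_{\mathbf x}(g)$ with $g=1_B$ or $g=1_{\mathcal T}$. Then $\Delta_v^mR=\int U\,d\Lambda$, where

$$|\widehat\Lambda(\xi,\tau)|=|e^{i\xi\cdot v}-1|^m\,|\widehat g(\tau)|\le C\|v\|^\beta\|\xi\|^\beta|\widehat g(\tau)|.$$

As $\widehat g$ is bounded and square-integrable, $\mathbb E|\widehat g(a\mathbf n_2)|^2\le C(1+a)^{-q}$. Lemma 3 and (15) give (14). Since $\beta$ can be arbitrarily close to $H$, the quotient $\Xi_{\mathbf x}(B)$ has the stated regularity.

Now let $q=1$, $\mathcal T=[0,T]$ and $R(\mathbf x,t)=\int_0^tU_{\mathbf x,s}\,ds$. Again $\Delta_v^mR=\int U\,d\Lambda$, and $\Lambda$ has mass zero because $m\ge2$. Its Fourier transform is the $m$-th difference of

$$(\mathbf x,t)\mapsto e^{i\xi\cdot\mathbf x}\,\frac{e^{i\tau t}-1}{i\tau}.$$

For bounded $t$, the derivatives of order $j\le m$ of this function are at most $C(1+\|\xi\|+|\tau|)^j/(1+|\tau|)$. Interpolating between the bounds for $j=0$ and $j=m$ gives

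$$|\widehat\Lambda(\xi,\tau)|\le C\|v\|^\beta\,\frac{(1+\|\xi\|+|\tau|)^\beta}{1+|\tau|}.$$

We have $\mathbb E[(1+|\mathbf n_2|)^{2\beta}(1+a|\mathbf n_2|)^{-2}]\le C(1+a)^{-1}$. Therefore $\mathbb E|\widehat\Lambda(a\mathbf n_1,a\mathbf n_2)|^2\le C\|v\|^{2\beta}(1+a)^{2\beta-1}$, and (14) follows as before.

Thus $F(\mathbf x,t)=R(\mathbf x,t)/R(\mathbf x,T)$ is locally $C^\beta$ on $\mathbb R^{d+1}$ for all $\beta<H$, and $\partial_tF$ is continuous and positive. If $H\le1$, inequality (10) transfers this regularity to $Q$. If $H>1$, apply the inverse function theorem in $C^\beta$, for non-integer $\beta\in(1,H)$, to $(\mathbf x,t)\mapsto(\mathbf x,F(\mathbf x,t))$.

**Failure at $H$.** The derivatives of $\Xi_0(B)$ and $Q_0(u)$ in the direction $e$ are

$$\operatorname{Cov}_{\Xi_0}(1_B,e)\qquad\text{and}\qquad-\frac{\operatorname{Cov}_{\Xi_0}(1_{[0,Q_0(u)]},e)}{Y_{0,Q_0(u)}}.$$

Neither can vanish for every monomial $e$, since the indicator would then be constant $\Xi_0$-almost everywhere. Lemma 4 therefore gives $P(N<\infty)=0$ for both statistics. Apply this to a countable family of segments such that every ball in $D$ contains one of them. In particular, both statistics are non-trivial. ∎

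### A.3 Proof of Theorem 3.3 when $H<1$

Here $q=r=1$. Suppose that $\Phi$ is non-trivial and that $X$ has a $C^H$ version on $[0,\ell]$, so $N<\infty$ almost surely. We derive a contradiction.

**Step 1: a scalar component.** There is $e\in C_c^\infty(\mathbb R)$ with

$$P\big(\phi(Z_0+e)\ne\phi(Z_0)\big)>0.\tag{16}$$

Otherwise, $\arctan\phi(Z_0)$ would be uncorrelated with the Cameron–Martin densities of all these shifts. These densities span a dense subspace of $L^2$ of the slice, so $\phi(Z_0)$ would be constant.

For finitely many points $(x_j,t_j)$ and reals $c_j$, Fourier inversion of $e$ and the Cauchy–Schwarz inequality give

$$\Big|\sum_jc_j\,e(t_j)\exp(i\xi x_j)\Big|^2\le C\int\Big|\sum_jc_j\exp(i\xi x_j+i\tau t_j)\Big|^2\langle\tau\rangle^{-2H-1}d\tau .$$

Integrate against the spectral density $c\langle\xi\rangle^{-2H-1}$ of $\varrho$ and use (11). This shows that $k-b^2\varrho(|x-x'|)e(t)e(t')$ is positive semi-definite for some $b>0$. We may therefore assume that

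$$Z_{x,t}=Z'_{x,t}+b\,\eta(x)\,e(t),$$

where $Z'$ and $\eta$ are independent continuous centred GPs, $Z'$ is stationary in $x$, and $\eta$ has covariance $\varrho$. Differentiating (2) gives, for $0<x\le2\ell$,

$$1-\varrho(x)\asymp x^{2H},\qquad|\varrho'(x)|\le Cx^{2H-1},\qquad|\varrho''(x)|\le Cx^{2H-2}.\tag{17}$$

**Step 2: good level sets.** Let $A_{x,s}=\{a\in\mathbb R:\phi(Z'_x+abe)>s\}$. Then $X_x>s$ if and only if $\eta(x)\in A_{x,s}$. For $L\ge1$, call a Borel set $A$ *$L$-good* if

$$\lambda\{a\in[-L,L]:1_A(a+\delta)\ne1_A(a-\delta)\}\ge\delta\qquad\text{for all }0<\delta\le1/L.$$

By continuity in $\delta$, it suffices to check rational $\delta$, so the events below are measurable.

If neither $A$ nor its complement is null, then $A$ is $L$-good for all large $L$. Indeed, take density points $a_1$ of $A$ and $a_0$ of its complement. Then

$$\int_{a_0}^{a_1}\big(1_A(a+\delta)-1_A(a-\delta)\big)\,da=\int_{a_1-\delta}^{a_1+\delta}1_A-\int_{a_0-\delta}^{a_0+\delta}1_A=2\delta-o(\delta).$$

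With positive probability, $a\mapsto\phi(Z_0'+abe)$ is not almost everywhere constant. Otherwise its values at $\eta(0)$ and $\eta(0)+1/b$ would agree almost surely, contrary to (16). On that event, $A_{0,s}$ and its complement are both non-null for an interval of levels $s$. By Fubini's theorem, there are $L$, $c_0>0$ and a Borel set $S$ with $0<\lambda(S)<\infty$ such that

$$P(A_{0,s}\text{ is }L\text{-good})\ge2c_0\qquad(s\in S).\tag{18}$$

**Step 3: crossings during large increments.** Let $M\ge1$ and set

$$h=\ell/n,\qquad\eta_j=\eta(jh),\qquad\varepsilon_l^2=2(1-\varrho(lh)),\qquad\varepsilon=\varepsilon_1,\qquad\zeta_j=\frac{\eta_j-\eta_{j+1}}\varepsilon .$$

The $\zeta_j$ are standard Gaussian. Let $I_j=1_{\{M\le|\zeta_j|\le2M\}}$, $p_M=\mathbb E[I_j]$ and $m=n\varepsilon Mp_M$. Define

$$\mathcal C_s=\sum_{j=0}^{n-1}I_j\,\big|1_{\{X_{jh}>s\}}-1_{\{X_{(j+1)h}>s\}}\big| .$$

We claim that there is $c_1>0$, **independent of $M$**, such that for all $s\in S$ and $n\ge n_0(M)$,

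$$P(\mathcal C_s\ge c_1m)\ge c_1.\tag{19}$$

In the rest of this step, the constants $c,C$ do not depend on $M$, $n$ or $s$.

Fix $s\in S$ and write $A_j=A_{jh,s}$. Let $J$ be the set of $j<n$ for which $A_j$ is $L$-good. By (18) and stationarity, $|J|\ge c_0n$ with probability at least $c_0$. Fix a realisation of $Z'$ with this property. Until the end of the step, probabilities refer to $\eta$ alone.

Take $n$ so large that $2M\varepsilon\le1/L$. For $j\in J$ and $w\in[M,2M]$, the set

$$\{a\in[-L,L]:1_{A_j}(a+\varepsilon w)\ne1_{A_j}(a-\varepsilon w)\}$$

has measure at least $\varepsilon M$. Let $B_j(w)$ be its leftmost part of measure $\varepsilon M$, and define

$$E_j=\big\{I_j=1,\ \ \eta_{j+1}\in B_j(|\zeta_j|),\ \ 1_{A_j}(\eta_j)\ne1_{A_{j+1}}(\eta_{j+1})\big\}.$$

Then $\mathcal C_s\ge\Sigma:=\sum_{j\in J}1_{E_j}$.

*First moment.* We have $\eta_j=\eta_{j+1}+\varepsilon\zeta_j$. Given $\eta_{j+1}\in B_j(w)$, exactly one of the values $\zeta_j=\pm w$ satisfies the last condition in $E_j$. Conditionally on $\zeta_j$, the variable $\eta_{j+1}$ is Gaussian with mean $-\varepsilon\zeta_j/2$ and variance $1-\varepsilon^2/4$. When $I_j=1$, its density on $[-L,L]$ lies between $c$ and $1$. Hence

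$$c\,\varepsilon Mp_M\le P(E_j)\le\varepsilon Mp_M,\qquad\mathbb E[\Sigma]\ge cm .$$

*Second moment.* Let $i,j\in J$ with $l=j-i\ge2$. By (17), $|\operatorname{Cov}(\zeta_i,\zeta_j)|\le Cl^{2H-2}$. Also by (17), each covariance between one of $\zeta_i,\zeta_j$ and one of $\eta_{i+1},\eta_{j+1}$ has absolute value at most

$$C\big(\varepsilon+h(lh)^{2H-1}/\varepsilon\big)\le C\varepsilon_l\,(l^{-H}+l^{H-1}).$$

Consider the pair $(\eta_{i+1},(\eta_{j+1}-\eta_{i+1})/\varepsilon_l)$. It has unit variances and covariance determinant $1-\varepsilon_l^2/4\ge1/2$. Its covariances with $(\zeta_i,\zeta_j)$ tend to zero as $l\to\infty$, uniformly in $n$.

There is thus $l_0=l_0(M)$ such that two bounds hold for $l\ge l_0$. First, $\mathbb E[I_iI_j]\le2p_M^2$. Second, the conditional density of $(\eta_{i+1},\eta_{j+1})$ given $(\zeta_i,\zeta_j)$ is at most $1/\varepsilon_l$. Consequently

$$P(E_i\cap E_j)\le C(\varepsilon Mp_M)^2(lh)^{-H}\qquad(l\ge l_0).$$

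Since $H<1$, we have $\sum_{l=1}^n(lh)^{-H}\le Cn$. Therefore $\mathbb E[\Sigma^2]\le2l_0m+Cm^2$.

For fixed $M$, $m\to\infty$ because $n\varepsilon\asymp n^{1-H}$. So $\mathbb E[\Sigma^2]\le Cm^2$ for $n\ge n_0(M)$. The Paley–Zygmund inequality, followed by integration over $Z'$, proves (19). This use of second moments follows the classical treatment of Gaussian level sets (Kahane, 1985).

**Step 4: the contradiction.** By (19), with probability at least $c_1/2$, the levels $s\in S$ with $\mathcal C_s\ge c_1m$ have measure at least $c_1\lambda(S)/2$. On that event,

$$\sum_{j<n}I_j\,|X_{(j+1)h}-X_{jh}|=\int_{\mathbb R}\mathcal C_s\,ds\ge c_2\,n\varepsilon Mp_M,\qquad c_2=c_1^2\lambda(S)/2 .$$

Choose $K$, independent of $M$, with $P(N>K)+1/K<c_1/2$. By (12) and Markov's inequality for $\sum I_j$, the left-hand side is at most $K^2np_Mh^H$ outside an event of probability less than $c_1/2$. Both bounds hold together with positive probability, so $c_2\varepsilon M\le K^2h^H$. Since $\varepsilon\asymp h^H$, this is false for large $M$. ∎

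### A.4 Proof of Theorem 3.3 when $H=1$

Here $q=1$. Suppose that $X$ has a Lipschitz version on $[0,\ell]$. By Fubini's theorem, for almost every $x$ this version is almost surely differentiable at $x$. Fix such an interior point and translate it to $0$. Then $(X_h-X_0)/h$ converges in probability to a limit $X'$ as $h\to0$ from either side. We show that $X'=0$ by an argument on germ $\sigma$-fields, a notion that goes back to McKean (1963).

Let $\mathcal F_h$ be generated by $(Z_{0,t},Z_{h,t})_{t\in\mathbb R}$. Let $\mathsf P_h$ be the orthogonal projection onto the closed linear span of these variables.

Use the spectral isometry $Z_{x,t}\mapsto e^{i(\xi x+\tau t)}$. The complexified range of $\mathsf P_0$ consists of the functions of $\tau$ alone. That of $\mathsf P_h$ lies in the closed subspace of functions of the form $a(\tau)+b(\tau)e^{i\xi h}$. Projecting onto this subspace for each $\tau$ separately gives

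$$\|(\mathsf P_h-\mathsf P_0)Z_{y,t}\|_2^2\le\int\frac{\big(\rho_\tau(|y-h|)-\rho_\tau(|y|)\rho_\tau(h)\big)^2}{1-\rho_\tau(h)^2}\,f(\tau)\,d\tau .$$

The fraction is at most $1$, and it vanishes for $y=0$. For fixed $y\ne0$ and $\tau$, its numerator is $O(h^2)$ as $h\downarrow0$. By (3) and Lemma 1, its denominator has order $h^2\log(1/h)$. Dominated convergence shows that $\mathsf P_h\to\mathsf P_0$ strongly on the Gaussian space of $Z$.

For $V$ in that space,

$$\mathbb E[e^{iV}\mid\mathcal F_h]=\exp\big(i\mathsf P_hV-\tfrac12\|V-\mathsf P_hV\|_2^2\big).$$

The variables $e^{iV}$ span a dense subspace of $L^2(\sigma(Z))$. So $\mathbb E[\,\cdot\mid\mathcal F_h]\to\mathbb E[\,\cdot\mid\mathcal F_0]$ strongly on $L^2(\sigma(Z))$.

The variable $\arctan X'$ is the $L^2$ limit of the $\mathcal F_h$-measurable variables $\arctan((X_h-X_0)/h)$. It is therefore also the limit of $\mathbb E[\arctan X'\mid\mathcal F_h]$. Hence $X'=\Psi(Z_0)$ almost surely for a measurable $\Psi$.

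The reflected process $(Z_{-x,t})$ has the same law as $Z$ and the same slice at $0$. So $(X_{-h}-X_0)/h$ also converges in probability to $\Psi(Z_0)$ as $h\downarrow0$. Its limit is $-X'$, and thus $X'=0$.

The Lipschitz version therefore has zero derivative almost everywhere, and $X$ takes the same value at both ends of the segment. Theorem 3.1 with $\mathfrak D(\Xi,\Xi')=|\Phi(\Xi)-\Phi(\Xi')|$ gives $\Phi(\Xi_{\mathbf x})=\Phi(\Xi^*)$ almost surely. So $\Phi$ is trivial. ∎

### A.5 Proof of Theorem 3.3 when $H>1$

Suppose that $X$ has a $C^H$ version on $[0,\ell]$, so $N<\infty$ almost surely. For an angle function $\theta$ and $s>0$, let

$$\Pi(\theta,s)=P_\theta\big(|\phi(V^0)-\phi(V^1)|>s\big).$$

Lemma 2 and union bounds give

$$\Pi(\theta',s)\le n\,\Pi(\theta,s/n)\qquad\text{if $n$ is even and }\theta'\le n\theta,\tag{20}$$

$$\Pi(\theta+\theta',2s)\le\Pi(\theta,s)+\Pi(\theta',s)\qquad\text{if }\theta+\theta'\le\pi/2.\tag{21}$$

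Fix $\delta>0$. Our goal is to show that $\Pi(\theta_\varepsilon,2\delta\varepsilon)\to0$ as $\varepsilon\downarrow0$. By (3) and Lemma 1,

$$\theta_\varepsilon(\tau)\le C\min(1,\varepsilon\langle\tau\rangle).\tag{22}$$

**Step 1: resampling one slice.** For $u>0$, let $w_0,\dots,w_r\in\mathbb R^{r+1}$ be the columns of the square root of the matrix $(\varrho(|i-j|u))_{0\le i,j\le r}$. Let $\mathsf d(u)$ be the distance from $w_0$ to the span of $w_1,\dots,w_r$. Then

$$\mathsf d(u)^2=\min_{b_0=1}\ c\int_{\mathbb R}\Big|\sum_{j=0}^rb_je^{iju\xi}\Big|^2\langle\xi\rangle^{-2H-1}d\xi\ \ge\ c\min(1,u)^{2H}.$$

For the inequality, restrict the integral to $[0,2\pi\lceil u\rceil/u]$. On this interval the squared trigonometric sum has average $\sum b_j^2\ge1$, and the weight is smallest at the right endpoint.

In $\mathbb R^{r+2}$, let $\tilde w_0$ be the projection of $w_0$ onto that span, plus $\mathsf d(u)$ times the last basis vector. It is a unit vector with $\tilde w_0\cdot w_j=w_0\cdot w_j$ for $j\ge1$, and $\tilde w_0\cdot w_0=1-\mathsf d(u)^2$.

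Apply (5) to these vectors with $u=h\langle\tau\rangle$. Both $(V^0,V^1,\dots,V^r)$ and $(\tilde V^0,V^1,\dots,V^r)$ then have the law of $(Z_0,Z_h,\dots,Z_{rh})$. The pair $(V^0,\tilde V^0)$ has law $P_{\vartheta_h}$, where

$$\vartheta_h(\tau)=\arccos\big(1-\mathsf d(h\langle\tau\rangle)^2\big)\ge c\min(1,h\langle\tau\rangle)^H.\tag{23}$$

Up to sign, $\phi(V^0)-\phi(\tilde V^0)$ is the difference of two variables distributed as $\Delta_h^rX_0$. By (12), for $rh\le\ell$,

$$\Pi(\vartheta_h,s)\le2P(2Nh^H>s).\tag{24}$$

**Step 2: high frequencies.** Fix $M\ge1$, and set $K=M^{1/(H-1)}$ and $h=(\varepsilon/M)^{1/H}$. If $\|\tau\|>K$, then

$$\varepsilon\langle\tau\rangle=Mh^H\langle\tau\rangle\le(h\langle\tau\rangle)^H.$$

By (22) and (23), $\theta_\varepsilon1_{\{\|\tau\|>K\}}\le n\vartheta_h$ for an even $n$ that depends only on $H$. For small $\varepsilon$, (20) and (24) give

$$\Pi\big(\theta_\varepsilon1_{\{\|\tau\|>K\}},\delta\varepsilon\big)\le2n\,P\big(N>\delta M/(2n)\big).\tag{25}$$

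**Step 3: low frequencies.** Let $\varepsilon\le1/2$ and $\theta^*_\varepsilon=2\arcsin(\varepsilon)\,1_{\{\|\tau\|\le K\}}$. Let $W$ and $R^\varepsilon$ be independent centred stationary GPs with spectral densities

$$f\,1_{\{\|\tau\|\le K\}}\qquad\text{and}\qquad f\,\big(1-\varepsilon^21_{\{\|\tau\|\le K\}}\big).$$

The pair $(R^\varepsilon+\varepsilon W,\,R^\varepsilon-\varepsilon W)$ has law $P_{\theta_\varepsilon^*}$. The process $W$ is band-limited, so its paths are smooth.

The spectral density of $R^\varepsilon$ is at least $f/2$. Hence, for each smooth $w$, the Cameron–Martin norm of $w|_{\mathcal T}$ relative to $R^\varepsilon|_{\mathcal T}$ is bounded uniformly in $\varepsilon$. The total variation distance between the laws of $R^\varepsilon+\varepsilon w$ and $R^\varepsilon$ on $C(\mathcal T)$ therefore tends to zero.

By dominated convergence, the same holds for the laws of $(R^\varepsilon+\varepsilon W,W)$ and $(R^\varepsilon,W)$. Taking first marginals, it also holds for the laws of $Z_0$ and $R^\varepsilon$. So $(R^\varepsilon+\varepsilon W,W)$ is within $o(1)$ in total variation of $(Z_0,W)$, with $W$ independent of $Z$. For every $s>0$, this gives

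$$\Pi(\theta_\varepsilon^*,s\varepsilon)\le P\big(|\phi(Z_0-2\varepsilon W)-\phi(Z_0)|>s\varepsilon\big)+o(1).$$

The right-hand side tends to zero by Lemma 4, applied conditionally on $W$. By (22), $\theta_\varepsilon1_{\{\|\tau\|\le K\}}\le n'\theta^*_\varepsilon$ for an even $n'$ independent of $\varepsilon$. So (20) yields

$$\Pi\big(\theta_\varepsilon1_{\{\|\tau\|\le K\}},\delta\varepsilon\big)\longrightarrow0.\tag{26}$$

**Step 4: conclusion.** Combining (21), (25) and (26),

$$\limsup_{\varepsilon\downarrow0}\Pi(\theta_\varepsilon,2\delta\varepsilon)\le2n\,P\big(N>\delta M/(2n)\big).$$

Since $n$ does not depend on $M$, the right-hand side tends to zero as $M\to\infty$. Thus $(X_{x+\varepsilon}-X_x)/\varepsilon\to0$ in probability for every $x$.

The $C^H$ version has a continuous derivative, which therefore vanishes at all rational points and hence everywhere. So $X_0=X_\ell$ almost surely. As in Appendix A.4, Theorem 3.1 shows that $\Phi$ is trivial.

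Since $C^\beta\subset C^H$ on a segment for $\beta\ge H$, Appendices A.3 to A.5 and Proposition 3.4 prove Theorem 3.3. ∎
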